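\documentclass{amsart}

\usepackage{times,url}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[utf8]{inputenc}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\uu}{\mathbin{\mathtt u}}
\newcommand{\UU}{\mathbin{\mathtt U}}

\title[Short Proofs for the Linear Time Logic over $\omega^2$]{Short Proofs for the Linear Time Logic over $\omega^2$:\\ A Corrected Completeness Theorem and PSPACE-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Marinkovi\'c, Ognjanovi\'c, Doder and Perovi\'c state two main results on the temporal logic $L([1],[\omega],\mathtt u,\mathtt U)$ over the ordinal $\omega^2$: an infinitary calculus is strongly complete, and satisfiability is PSPACE-complete. The first is false for the calculus printed in the arXiv version of their paper, which we show is not even weakly complete. We give a short proof of strong completeness when the infinitary rules may also be applied under prefixes $[\omega]^i[1]^j$. The second result we prove exactly as stated. Both proofs treat $\mathtt u$ and $\mathtt U$ as one ordinary until operator, taken with step $1$ or with step $\omega$. In particular, the PSPACE upper bound follows from two nested calls of one elementary graph search, with no ordinal automata and no transformation of models.

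\textbf{Keywords}: Temporal logic, Ordinals, Infinitary rules, Strong completeness, Complexity
\end{abstract}

\maketitle

\section{Introduction}

In \cite{MODP}, B. Marinkovi\'c, Z. Ognjanovi\'c, D. Doder and A. Perovi\'c introduced a temporal logic for the zero-time transitions studied by A. Gargantini, D. Mandrioli and A. Morzenti \cite{GMM}. Its time flow $\omega^2$ consists of $\omega$ rows, each of length $\omega$. The operator $[1]$ moves one place along a row, and $[\omega]$ moves to the beginning of the next row. There is an until operator $\mathtt u$ confined to the current row, and an unrestricted until operator $\mathtt U$.

Our aim is to simplify the proofs of the two main results of that paper. We use throughout the fact that $\mathtt u$ is an ordinary until along the sequence $t,t+1,t+2,\dots$, while $\mathtt U$, with suitably changed arguments, is an ordinary until along $t,t+\omega,t+\omega\cdot 2,\dots$. Each argument therefore has to be given only once, and only for $\omega$-sequences. The results are the following.

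\begin{itemize}

\item \emph{Completeness.} The completeness theorem cannot be proved as printed in \cite{MODP}, because it is false (Theorem \ref{incomplete}). The gap is in Lemma 3.6 of that paper, where a consequence of the infinitary rules is used under a prefix $[\omega]^k[1]^l$, although the rules allow no prefix. We admit these prefixes, change nothing else, and prove strong completeness for arbitrary theories (Theorem \ref{completeness}). The proof consists of one chain of formulas and one induction. It needs neither the deduction theorem nor a proof that a maximal theory is closed under the infinitary rules.

\item \emph{Complexity.} Satisfiability is PSPACE-complete (Theorem \ref{complexity}). A model is an infinite path in a finite graph, and an edge of that graph is an infinite path in another finite graph. The same search looks for both paths.

\end{itemize}

The only result on temporal logic that we use without proof is the PSPACE-hardness of ordinary linear time logic \cite{SC}, which also supplies the lower bound in \cite{MODP}. Sections 3 and 4 are independent of each other. Everything we say about \cite{MODP} refers to its arXiv version; we have not examined the text of the journal version.

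\subsection{Related work}

The PSPACE upper bound is also a special case of earlier theorems of S. Demri and D. Nowak \cite{DN}, for the time flows $\omega^k$, and of S. Demri and A. Rabinovich \cite{DR}, for until and since over countable ordinals. Both papers translate formulas into automata with limit transitions. The first then passes to succinct ordinal automata and solves their emptiness problem, and the second proves that transfinite runs can be shortened. The proof in \cite{MODP} uses three lemmas on cutting and looping models, a periodicity theorem, and a machine that guesses a periodic model. Our proof needs none of these steps, but it does not aim at the generality of \cite{DN,DR}.

The individual ingredients are known. The decomposition of $\mathtt U$ into rows underlies the axioms of \cite{MODP} and the Hintikka sequences of \cite{DN}, and our linked triples adapt the local tests made by the machine of \cite{MODP}. The treatment of until by a recurrence and a fairness condition is classical \cite{SC,VW}, and the reachability test is Savitch's \cite{Sav}. Placing one temporal problem inside the steps of another is in the spirit of temporalization \cite{FG,FM}. In Section 3 we use the witness construction of H. Rasiowa and R. Sikorski \cite{RS}. For completeness proofs of this kind in infinitary tense and modal logic, and for infinitary rules applied under modal prefixes, see \cite{Sun,Gol,Seg}. The canonical model is the one proposed in \cite{MODP}.

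\section{Syntax and semantics}

Formulas are built from a countable set $Var$ of variables by the unary connectives $\lnot$, $[1]$, $[\omega]$ and the binary connectives $\land$, $\mathtt u$, $\mathtt U$. The connectives $\lor$, $\to$, $\leftrightarrow$ are the usual abbreviations, and we put $\mathtt f\phi=(\phi\to\phi)\uu\phi$ and $\mathtt g\phi=\lnot\mathtt f\lnot\phi$.

Time instants are the ordinals $t=\omega i+j$ with $i,j\in\omega$, and those with the same $i$ form a \emph{row}. The letter $a$ always denotes $1$ or $\omega$. Sums and products are ordinal ones. Thus $t+\omega$ is the first instant of the next row, and $t+an$ is reached from $t$ by $n$ steps of size $a$.

\begin{definition}
A \emph{model} is a function $\xi:\omega^2\times Var\to\{0,1\}$. The relation $\xi\models_t\phi$, read ``$\phi$ holds at $t$'', is classical for $\lnot$ and $\land$, and is otherwise given by:
\begin{enumerate}
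\item $p\in Var$ holds at $t$ iff $\xi(t,p)=1$;
\item $[a]\phi$ holds at $t$ iff $\phi$ holds at $t+a$;
\item $\phi\UU\psi$ holds at $t$ iff there is $s\geqslant t$ such that $\psi$ holds at $s$ and $\phi$ holds throughout $[t,s)$;
\item $\phi\uu\psi$ holds at $t$ iff there is such an $s$ with $s<t+\omega$. \hfill$\square$
\end{enumerate}
\end{definition}

So $\mathtt g\phi$ holds at $t$ iff $\phi$ holds throughout $[t,t+\omega)$. A \emph{theory} is a set of formulas. A formula or theory is \emph{satisfiable} if it holds at some instant of some model. We write $T\models\phi$ if, in every model, $\phi$ holds at each instant at which all of $T$ holds, and we call $\phi$ \emph{valid} if $\emptyset\models\phi$.

The map $s\mapsto t+s$ is an order isomorphism of $\omega^2$ onto $[t,\omega^2)$ that commutes with both steps. Hence a formula holds at $t$ in $\xi$ iff it holds at $0$ in the \emph{shifted model} $(s,p)\mapsto\xi(t+s,p)$.

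To each \emph{until formula} $\chi$ we assign a \emph{step}, a waiting condition $w_\chi$ and a goal $r_\chi$:
$$
\begin{array}{c|c|c|c}
\chi & \text{step} & w_\chi & r_\chi\\ \hline
\phi\uu\psi & 1 & \phi\land\lnot\psi & \psi\\
\phi\UU\psi & \omega & \mathtt g(\phi\land\lnot\psi) & \phi\uu\psi
\end{array}
$$

\begin{lemma}\label{until}
An until formula $\chi$ of step $a$ holds at $t$ iff there is $n\in\omega$ such that $r_\chi$ holds at $t+an$ and $w_\chi$ holds at $t+ak$ for all $k<n$.
\end{lemma}

\begin{proof}
By choosing $s$ least in (3) and (4), we may require there that $\phi\land\lnot\psi$ holds throughout $[t,s)$. For $\mathtt u$ this is the claim. For $\mathtt U$, write $s=t+\omega n+j$ with $n,j\in\omega$. Then $[t,s)$ consists of the intervals $[t+\omega k,t+\omega(k+1))$ for $k<n$, followed by the finite interval $[t+\omega n,s)$. The formula $\phi\land\lnot\psi$ holds throughout the $k$-th interval iff $w_\chi$ holds at $t+\omega k$. The remaining requirements are met for some $j$ iff $\phi\uu\psi$ holds at $t+\omega n$.
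\end{proof}

The \emph{components} of an until formula $\chi$ are $w_\chi$ and $r_\chi$. The components of any other formula are its immediate subformulas. We may argue by induction on components. Indeed, suppose that a class contains a formula whenever it contains its components. Then it contains the variables and is closed under $\lnot$, $\land$, $[1]$ and $[\omega]$. By the first line of the table it is closed under $\mathtt u$, and then by the second line under $\mathtt U$.

\section{Complete axiomatization}

For $t=\omega i+j$, let $[t]$ be the string $[\omega]^i[1]^j$, where exponents denote repetition. Thus $[t]\phi$ holds at $s$ iff $\phi$ holds at $s+t$. For an until formula $\chi$ of step $a$, put
$$
\chi^{(0)}=r_\chi,\qquad \chi^{(n)}=\Big(\bigwedge_{k<n}[a]^kw_\chi\Big)\land[a]^nr_\chi\quad(n>0).
$$
Lemma \ref{until} says that $\chi$ holds at an instant iff some $\chi^{(n)}$ does. The calculus expresses one half of this by axioms and the other half by an infinitary rule.

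\subsection{Axioms and inference rules}

The axioms are those of \cite{MODP}, with the same numbering:
\begin{itemize}
\item[A1] all instances of tautologies;
\item[A2] $[1][\omega]\phi\leftrightarrow[\omega]\phi$;
\item[A3] $\lnot[a]\phi\leftrightarrow[a]\lnot\phi$;
\item[A4] $[a](\phi*\psi)\leftrightarrow([a]\phi*[a]\psi)$, for $*\in\{\land,\lor,\to,\leftrightarrow\}$;
\item[A5--8] $\chi^{(n)}\to\chi$, for until formulas $\chi$ and $n\in\omega$.
\end{itemize}
The last line is written in \cite{MODP} as four schemata, according to the step of $\chi$ and to whether $n=0$. The rules are the following, where $\chi$ is any until formula and $t<\omega^2$:
\begin{itemize}
\item[R1] from $\phi$ and $\phi\to\psi$ infer $\psi$;
\item[R2] from $\phi$ infer $[a]\phi$;
\item[I$_t$] from all the formulas $\theta\to\lnot[t]\chi^{(n)}$, $n\in\omega$, infer $\theta\to\lnot[t]\chi$.
\end{itemize}
The rules R3 and R4 of \cite{MODP} together form I$_0$. Their premises are printed with the negation moved inside $\chi^{(n)}$, which makes no difference in view of A1, A3, A4, R1 and R2. Our only amendment is to allow $t>0$.

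\subsection{Basic proof theory}

Derivations are countable well-ordered sequences of formulas. A \emph{theorem} is a formula derivable from the axioms by the rules. We write $T\vdash\phi$ if $\phi$ is derivable from the axioms and the members of $T$, with R2 applied to theorems only. Since countably many derivations can be concatenated, the formulas derivable from $T$ include all theorems and are closed under propositional reasoning and under every I$_t$.

The calculus is sound. The axioms are valid, R2 preserves validity, and R1 and I$_t$ preserve truth at any given instant of a model; for A5--8 and I$_t$ this is Lemma \ref{until}. By induction on derivations, theorems are valid and $T\vdash\phi$ implies $T\models\phi$.

\subsection{Lindenbaum's theorem}

\begin{definition}
A theory $\Gamma$ is \emph{complete} if it contains all theorems and, for all $\phi,\psi$,
$$
\lnot\phi\in\Gamma\Leftrightarrow\phi\notin\Gamma,\qquad
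\phi\land\psi\in\Gamma\Leftrightarrow\phi,\psi\in\Gamma.
$$
It is \emph{witnessed} if, for every until formula $\chi$ and every $t$ with $[t]\chi\in\Gamma$, there is $n$ with $[t]\chi^{(n)}\in\Gamma$. \hfill$\square$
\end{definition}

Membership in a complete theory respects all Boolean connectives, so such a theory is closed under modus ponens.

\begin{theorem}\label{lindenbaum}
If $T\nvdash\phi$, then $T\cup\{\lnot\phi\}$ is contained in a complete witnessed theory.
\end{theorem}

\begin{proof}
If $\chi$ is not an until formula, put $\chi^{(n)}=\chi$; then A5--8 and I$_t$ hold trivially for $\chi$ as well. Enumerate all pairs $(t,\chi)$ of an instant and a formula in an $\omega$-sequence. We choose formulas $\gamma_m$ with $T\nvdash\lnot\gamma_m$, starting from $\gamma_0=\lnot\phi$. If $(t,\chi)$ is the $m$-th pair, $\gamma_{m+1}$ is to be one of
$$
\gamma_m\land\lnot[t]\chi,\qquad \gamma_m\land[t]\chi^{(n)}\quad(n\in\omega).
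$$
A suitable choice exists. Otherwise $T$ derives $\gamma_m\to[t]\chi$ and every $\gamma_m\to\lnot[t]\chi^{(n)}$. By I$_t$ it then derives $\gamma_m\to\lnot[t]\chi$, and hence $\lnot\gamma_m$.

Let $\Gamma=\{\psi\mid T\vdash\gamma_m\to\psi\text{ for some }m\}$. It contains $T$, $\lnot\phi$ and all theorems. One $m$ serves for any finitely many members of $\Gamma$, so $\Gamma$ is closed under propositional reasoning and does not contain a formula together with its negation. The stage for $(0,\psi)$ puts into $\Gamma$ either $\lnot\psi$, or some $\psi^{(n)}$ and with it $\psi$. Hence $\Gamma$ is complete. If $[t]\chi\in\Gamma$, the stage for $(t,\chi)$ cannot have added $\lnot[t]\chi$, so it added some $[t]\chi^{(n)}$.
\end{proof}

\subsection{Completeness theorem}

\begin{theorem}[Strong completeness]\label{completeness}
In the calculus with the rules I$_t$ for all $t<\omega^2$, we have $T\vdash\phi$ iff $T\models\phi$, for every theory $T$ and every formula $\phi$.
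\end{theorem}

\begin{proof}
Soundness was shown above. Let $T\nvdash\phi$, take $\Gamma$ from Theorem \ref{lindenbaum}, and put $\Gamma_t=\{\psi\mid[t]\psi\in\Gamma\}$.

If $\Delta$ is complete, so is $\Delta^a=\{\psi\mid[a]\psi\in\Delta\}$, by R2, A3 and A4. Moreover, $(\Delta^1)^\omega=\Delta^\omega$ by A2. The theory $\Gamma_{\omega i+j}$ arises from $\Gamma$ by $i$ operations $\Delta\mapsto\Delta^\omega$ followed by $j$ operations $\Delta\mapsto\Delta^1$. Therefore every $\Gamma_t$ is complete and $(\Gamma_t)^a=\Gamma_{t+a}$, that is,
$$
[a]\psi\in\Gamma_t\ \Leftrightarrow\ \psi\in\Gamma_{t+a}.
$$
Let $\chi$ be an until formula of step $a$. Since $\Gamma$ is witnessed and $\Gamma_t$ contains A5--8, we have $\chi\in\Gamma_t$ iff $\chi^{(n)}\in\Gamma_t$ for some $n$. Expanding $\chi^{(n)}$ gives
$$
\chi\in\Gamma_t\ \Leftrightarrow\ \text{for some $n$, }r_\chi\in\Gamma_{t+an}\text{ and }w_\chi\in\Gamma_{t+ak}\text{ for all }k<n.
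$$
Define $\xi(t,p)=1$ iff $p\in\Gamma_t$. In view of Lemma \ref{until}, the relations $\psi\in\Gamma_t$ and $\xi\models_t\psi$ obey the same clause for each connective, so they coincide by induction on components. Thus $T$ and $\lnot\phi$ hold at $0$ in $\xi$, and $T\not\models\phi$.
\end{proof}

\subsection{Why an amendment is needed}

The following theorem is not used in the other proofs.

\begin{theorem}\label{incomplete}
Consider the calculus of \cite{MODP}, whose only infinitary rule is I$_0$.
\begin{enumerate}
\item[(a)] The theory $T=\{[\omega]\mathtt fp\}\cup\{\lnot[\omega][1]^np\mid n\in\omega\}$ is unsatisfiable, but no contradiction is derivable from it, even if all valid formulas are added as axioms.
\item[(b)] The valid formula $[1]\mathtt fp\to\mathtt fp$ is not a theorem.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The theory says that $p$ holds somewhere in the next row and fails at each place of that row, so it is unsatisfiable. Let $\xi_m$ make $p$ true at $\omega+m$ only, and all other variables false everywhere. Let $\Sigma$ consist of the formulas that hold at $0$ in $\xi_m$ for all sufficiently large $m$. Then $\Sigma$ contains $T$ and all valid formulas, including everything obtained by R2 from theorems. It is closed under R1 and contains no contradiction. It remains to show that it is closed under I$_0$.

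The shifts of $\xi_m$ by $0,1,2,\dots$ are all equal, and so are its shifts by $\omega\cdot2,\omega\cdot3,\dots$. Hence, if an until formula $\chi$ holds at $0$ in $\xi_m$, the least $n$ in Lemma \ref{until} is at most $2$. So at $0$ in every $\xi_m$, the conclusion of I$_0$ follows from its first three premises. If these belong to $\Sigma$, so does the conclusion.

(b) Let $J=\omega\cup\{\infty\}$, and let $\mathcal D$ be a nonprincipal ultrafilter on $\omega$. Define Boolean endomorphisms $h_1,h_\omega$ of the power set of $J$ as follows, for $n\in\omega$ and $x\in J$:
\begin{gather*}
n\in h_1X\Leftrightarrow\max(n-1,0)\in X,\qquad
\infty\in h_1X\Leftrightarrow X\cap\omega\in\mathcal D,\\
x\in h_\omega X\Leftrightarrow 0\in X.
\end{gather*}
Note that $h_1h_\omega=h_\omega$. By recursion on components, give each formula a value contained in $J$. Variables get $\{0\}$, Boolean connectives act as set operations, $[a]$ acts as $h_a$, and an until formula $\chi$ gets the union of the values of the $\chi^{(n)}$. Every axiom has value $J$, and R1, R2 and I$_0$ preserve this property.

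Now $[1]^np$ has value $\{0,\dots,n\}$, so $(\mathtt fp)^{(n)}$ has value $\{n\}$. Hence $\mathtt fp$ has value $\omega$, while $[1]\mathtt fp$ has value $J$. The value of $[1]\mathtt fp\to\mathtt fp$ therefore omits $\infty$.
\end{proof}

\section{Decidability}

Fix a formula $\phi$. Let $S$ be the least set that contains $\phi$ and is closed under components, and let $N=|S|$. Passing to components leads from a formula to its immediate subformulas through a bounded number of intermediate formulas, of fixed shapes. So $N$ is linear in the length of $\phi$, and $S$ can be computed in polynomial time. Subsets of $S$ are called \emph{types}.

\begin{definition}
A triple $(A,A_1,A_\omega)$ of types is \emph{linked} if the following hold whenever the formula on the left belongs to $S$, where $\chi$ is an until formula of step $a$:
\begin{align*}
\lnot\psi\in A&\ \Leftrightarrow\ \psi\notin A,\\
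\psi\land\theta\in A&\ \Leftrightarrow\ \psi,\theta\in A,\\
[a]\psi\in A&\ \Leftrightarrow\ \psi\in A_a,\\
\chi\in A&\ \Leftrightarrow\ r_\chi\in A\text{ or }(w_\chi\in A\text{ and }\chi\in A_a).
\end{align*}
A type $A$ \emph{settles} $\chi$ if $\chi\notin A$ or $r_\chi\in A$. An infinite sequence of types is \emph{$a$-fair} if each until formula of step $a$ in $S$ is settled by infinitely many of its terms. \hfill$\square$
\end{definition}

We define directed graphs $G_B$, one for each type $B$, and a directed graph $G$. All have the types as vertices.
\begin{itemize}
\item $G_B$ has an edge from $A$ to $A'$ iff $(A,A',B)$ is linked.
\item $G$ has an edge from $A$ to $B$ iff $G_B$ has a $1$-fair path starting at $A$.
\end{itemize}
An edge of $G$ thus stands for a whole row that begins with $A$ and is followed by $B$.

\begin{lemma}\label{paths}
The formula $\phi$ is satisfiable iff $G$ has an $\omega$-fair path starting at a type that contains $\phi$.
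\end{lemma}

\begin{proof}
Let $\phi$ be satisfiable. After a shift, it holds at $0$ in some model. Let $H(t)$ be the set of members of $S$ that hold at $t$. By Lemma \ref{until}, each triple $(H(t),H(t+1),H(t+\omega))$ is linked. For every $t$, an until formula $\chi\in S$ of step $a$ is settled by some $H(t+an)$: take $n=0$ if $\chi$ fails at $t$, and the $n$ of Lemma \ref{until} otherwise. As $t$ is arbitrary, all sequences $(H(t+an))_{n\in\omega}$ are $a$-fair. So each row gives an edge of $G$, and $H(0),H(\omega),H(\omega\cdot2),\dots$ is the required path.

Conversely, let $B_0,B_1,\dots$ be such a path. For each $i$, choose a $1$-fair path in $G_{B_{i+1}}$ starting at $B_i$, and call its terms $H(\omega i),H(\omega i+1),\dots$. Every triple $(H(t),H(t+1),H(t+\omega))$ is then linked. Every sequence $(H(t+an))_{n\in\omega}$ is $a$-fair, since after its first term it is a tail of a chosen path or of $B_0,B_1,\dots$. Define $\xi(t,p)=1$ iff $p\in H(t)$. We show by induction on components that, for $\psi\in S$ and all $t$,
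$$
\psi\in H(t)\ \Leftrightarrow\ \xi\models_t\psi.
$$
This suffices, because $\phi\in H(0)$. The cases of variables, $\lnot$, $\land$ and $[a]$ are immediate.

Let $\chi\in S$ be an until formula of step $a$, and fix $t$. Let $x_n$ be the truth value of ``$\chi\in H(t+an)$'', and let $y_n$, $r_n$, $w_n$ be the truth values of $\chi$, $r_\chi$, $w_\chi$ at $t+an$ in $\xi$. Both $(x_n)$ and $(y_n)$ satisfy the recurrence
$$
z_n=r_n\lor(w_n\land z_{n+1}),
$$
the first by linking and the induction hypothesis, the second by Lemma \ref{until}. To get $x_0=y_0$, it is therefore enough to find one $n$ with $x_n=y_n$. If some $r_n$ is true, then $x_n$ and $y_n$ are both true. Otherwise every $y_n$ is false by Lemma \ref{until}, and some $x_n$ is false by fairness.
\end{proof}

\begin{lemma}\label{search}
Given $S$, a step $a$, a type $A$ and an edge test for a graph on the types, one can decide whether the graph has an $a$-fair path starting at $A$, using $O(N^2)$ work space in addition to the space of one edge test.
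\end{lemma}

\begin{proof}
Write $C\leadsto D$ if there is a path of positive length from $C$ to $D$. A fair path from $A$ exists iff there is a type $C$ such that
\begin{enumerate}
\item $A\leadsto C\leadsto C$, and
\item each until formula of step $a$ in $S$ is settled by some $D$ with $C\leadsto D\leadsto C$.
\end{enumerate}
Indeed, given a fair path, choose $C$ and the types $D$ among those that it visits infinitely often. Given $C$, go from $A$ to $C$ and then traverse the finitely many cycles from (1) and (2) in turn, forever.

We can try all $C$ and $D$ in space $O(N)$, so it remains to decide $\leadsto$. Let $R_k(C,D)$ mean that there is a path from $C$ to $D$ of length between $1$ and $2^k$. Then $R_0$ is the edge relation, and $R_N$ is $\leadsto$ because there are $2^N$ types. Further, $R_{k+1}(C,D)$ holds iff either $R_k(C,D)$, or $R_k(C,E)$ and $R_k(E,D)$ for some type $E$. This recursion has depth $N$ and stores $O(N)$ bits at each level.
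\end{proof}

\begin{theorem}\label{complexity}
Deciding whether a formula of $L([1],[\omega],\mathtt u,\mathtt U)$ is satisfiable is a PSPACE-complete problem.
\end{theorem}

\begin{proof}
Edges of $G_B$ can be tested in polynomial time. By Lemma \ref{search} with $a=1$, edges of $G$ can be tested in polynomial space. By Lemma \ref{search} with $a=\omega$, applied in turn to each type containing $\phi$, the condition of Lemma \ref{paths} can be tested in polynomial space.

For the lower bound, A. P. Sistla and E. M. Clarke \cite{SC} proved that satisfiability over $\omega$ of propositional formulas with next and until is PSPACE-hard. Write these two operators as $[1]$ and $\mathtt u$. The resulting formula is evaluated within a single row, so it is satisfiable over $\omega^2$ iff the original is satisfiable over $\omega$.
\end{proof}

\section{Conclusion}

Once $\mathtt U$ is read as an until with step $\omega$, limit instants need no separate treatment. Strong completeness of the calculus with prefixed rules comes down to choosing witnesses, and satisfiability comes down to two nested searches for a fair path. Theorem \ref{incomplete}(a) shows that the change of rules cannot be replaced by adding valid axioms. We have not determined which additional axioms would make the calculus without prefixes weakly complete.

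\begin{thebibliography}{99}

\bibitem{DN} S. Demri, D. Nowak. Reasoning about transfinite sequences. \emph{International Journal of Foundations of Computer Science} 18 (2007), 87--112. arXiv:cs/0505073.

\bibitem{DR} S. Demri, A. Rabinovich. The complexity of linear-time temporal logic over the class of ordinals. \emph{Logical Methods in Computer Science} 6(4) (2010). arXiv:1009.5206.

\bibitem{FG} M. Finger, D. M. Gabbay. Adding a temporal dimension to a logic system. \emph{Journal of Logic, Language and Information} 1 (1992), 203--233.

\bibitem{FM} M. Franceschet, A. Montanari. Temporalized logics and automata for time granularity. \emph{Theory and Practice of Logic Programming} 4 (2004), 621--658. arXiv:cs/0311022.

\bibitem{GMM} A. Gargantini, D. Mandrioli, A. Morzenti. Dealing with zero-time transitions in axiom systems. \emph{Information and Computation} 150 (1999), 119--131.

\bibitem{Gol} R. Goldblatt. \emph{Axiomatising the Logic of Computer Programming}. Lecture Notes in Computer Science 130, Springer, 1982.

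\bibitem{MODP} B. Marinkovi\'c, Z. Ognjanovi\'c, D. Doder, A. Perovi\'c. A propositional linear time logic with time flow isomorphic to $\omega^2$. arXiv:1309.0829 (2013). Journal version: \emph{Journal of Applied Logic} 12 (2014), 208--229.

\bibitem{RS} H. Rasiowa, R. Sikorski. A proof of the completeness theorem of G\"odel. \emph{Fundamenta Mathematicae} 37 (1950), 193--200.

\bibitem{Sav} W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. \emph{Journal of Computer and System Sciences} 4 (1970), 177--192.

\bibitem{Seg} K. Segerberg. A model existence theorem in infinitary propositional modal logic. \emph{Journal of Philosophical Logic} 23 (1994), 337--367.

\bibitem{SC} A. P. Sistla, E. M. Clarke. The complexity of propositional linear temporal logics. \emph{Journal of the ACM} 32 (1985), 733--749.

\bibitem{Sun} G. Sundholm. A completeness proof for an infinitary tense-logic. \emph{Theoria} 43 (1977), 47--51.

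\bibitem{VW} M. Y. Vardi, P. Wolper. Reasoning about infinite computations. \emph{Information and Computation} 115 (1994), 1--37.

\end{thebibliography}

\end{document}
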